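# How Far Can an Accelerating Term Take SGD? Tight Rates for Reject and Random Vector Accelerating

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Song and Yang study SGD with a fixed step size in which the stochastic gradient $G_t$ is supplemented by an accelerating term $\frac{2|\langle v_t,G_t\rangle|}{\|v_t\|^2}v_t$. Their bounds change only the constant in the $T^{-1/2}$ rate. We determine how much any choice of $v_t$ can gain on a non-convex sum of $n$ batches.

Under their assumptions the exponent cannot be improved, even for $n=2$, where gradient descent has rate $1/T$. If each batch is smooth, it can. Giving the Gaussian vector in their Random Vector Accelerating a suitable mean and covariance yields the rate $n^{1/3}T^{-2/3}$. The better of this method and SGD is optimal, for every $n\ge3$, among methods that choose $v_t$ before the batch is drawn. If $v_t$ may depend on the batch, the optimal rate is $T^{-2/3}$ for $3\le n\lesssim\sqrt T$.

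## 1 Introduction

**SGD with an Accelerating Term.** To minimize $f=\frac1n\sum_{i=1}^nf_i$, SGD draws a batch $i_t$ and steps along $G_t=\nabla f_{i_t}(x_t)$. The framework of [DSY24] consists of the updates

$$x_{t+1}=x_t-\alpha g_t,\qquad g_t=G_t+\frac{2|\langle v_t,G_t\rangle|}{\|v_t\|^2}v_t. \tag{1}$$

That paper derives two methods from it. *Reject Accelerating* drops the second term unless $\langle v_t,G_t\rangle>0$. *Random Vector Accelerating* (RVA) combines rejection with $v_t\sim\mathcal N(0,\mathbf I_d)$. The claimed gain of RVA over SGD is a constant factor, and the authors suggest that a more informative $v_t$ could do better. This raises the question:

<p align="center"><i>What is the best rate that any choice of accelerating terms can achieve?</i></p>

**Tight Rates.** The table gives the optimal worst-case order of $\min_t\mathbb E\|\nabla f(x_t)\|^2$ in unrestricted dimension. Every entry is both an upper and a lower bound.

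| | only $f$ smooth, $n\ge2$ | every $f_i$ smooth, $n\ge3$ |
|---|---|---|
| SGD and RVA | $T^{-1/2}$ | $T^{-1/2}$ |
| $v_t$ chosen before $i_t$ | $T^{-1/2}$ | $\min\{T^{-1/2},\,n^{1/3}T^{-2/3}\}$ |
| arbitrary $v_t$ | $T^{-1/2}$ | $T^{-2/3}$ for $n\lesssim\sqrt T$ |

The first column is the setting of [DSY24]. Full-batch gradient descent achieves $O(n/T)$ there, so (1) does not capture all first-order methods, even at the level of rates. The second column is also tight in the smoothness constant, the initial gap and the gradient bound.

**Rejection Rectifies Noise.** With rejection and a unit vector $v$, the accelerating term has mean $2\,\mathbb E[\langle v,G_t\rangle_+]\,v$. This can be large even where $\nabla f=0$. The analysis in [DSY24] does not see this effect, because it uses unbiasedness of $G_t$ after conditioning on the sign of $\langle v_t,G_t\rangle$. We use the effect as a restoring force that cancels the accumulated sampling noise. None of our proofs relies on the theorems of [DSY24].

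## 2 Related Work

**Convergence of SGD and Lower Bounds.** The $T^{-1/2}$ rate is due to [GL13]. It is tight for SGD [DS20], and for all algorithms given a general bounded-variance oracle [ACD+23]. The latter result builds on the chain function of [CDHS20]. Such oracle bounds do not hold for sums with a fixed number of batches.

Our Lemma D.2 is a Gaussian-noise variant of [ACD+23], and we claim no novelty for that oracle bound. The new step is Lemma D.3, which realizes the oracle with two batches against every method of the form (1).

**Reducing Sampling Noise.** Changing the order of the batches accelerates constant-step SGD. The leading term is $n^{1/3}T^{-2/3}$ for random reshuffling [MKR20] and $\widetilde O(T^{-2/3})$ for gradient balancing [LGD22]. We find that accelerating terms reach exactly these two rates under independent sampling.

SAGA [DBL14] subtracts a stored gradient and achieves $n^{2/3}/T$ [RSPS16], but its update is not of the form (1). Our method tracks a virtual SAGA iterate, and our variance recursion follows [RSPS16]. Virtual iterates of this kind come from error feedback [SCJ18].

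**Sign-Based Rejection.** Cautious optimizers [LCLL24] also gate an update by its agreement with the current gradient. The resulting bias can cause divergence [CY26]. Here the same kind of bias produces the speed-up.

## 3 Problem Definition

Norms are Euclidean, $[T]=\{1,\dots,T\}$, and $c,C$ denote positive absolute constants.

**Definition 3.1 (Instances).** The class $\mathcal F$ contains the sums $f=\frac1n\sum_if_i$ of differentiable functions on $\mathbb R^d$ such that $\nabla f$ is $L$-Lipschitz, $\|\nabla f_i\|\le\sigma$ everywhere, and $f(x_0)-\inf f\le\Delta$. In the subclass $\mathcal F_{\rm sm}$, every $\nabla f_i$ is $L$-Lipschitz.

**Definition 3.2 (Methods).** A *method* knows $n,d,L,\sigma,\Delta,T$ and fixes a number $\alpha>0$. The batches $i_t$ are independent and uniform. At step $t$ the method picks $v_t\ne0$ and uses either (1) or $g_t=G_t$. Its choices may be randomized and may depend on all indices and stochastic gradients seen so far.

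A method is *predictable* if it picks $v_t$ before $i_t$ is drawn. Its decision to drop the term may still depend on $G_t$.

SGD and RVA are predictable. So is RVA with past momentum in place of the Gaussian vector, as suggested in [DSY24].

**Definition 3.3 (Error).** As in [DSY24], we measure

$$\mathrm{err}:=\min_{t\in[T]}\mathbb E\|\nabla f(x_t)\|^2.$$

We write

$$\tau:=\frac{\sigma^2T}{L\Delta},\qquad m:=\min\{n,d\}.$$

Throughout we assume $T\ge T_0$, where $T_0$ depends only on $\sigma^2/(L\Delta)$. In particular $T\ge2$, $\tau\ge1$, $\tau^{5/6}\le T$ and $\sigma^2\tau^{-1/2}\le L\Delta$.

In this notation SGD achieves $\mathrm{err}\le C\sigma^2\tau^{-1/2}$ on $\mathcal F$ [GL13]. The same proof covers RVA, for which $g_t$ has conditional mean $(1+1/d)\nabla f(x_t)$ and norm at most $3\sigma$.

## 4 Shifted Random Vector Accelerating

### 4.1 The Algorithm

The method stores the last gradient $h_j$ seen from each batch, with average $\bar h$. It also keeps a vector $e_t$ that records the noise not yet cancelled.

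Let $\beta=600\alpha$. There are two variants, each with a covariance $\Sigma_t$ and a number $k$.

- **Predictable:** $k=m$. Take $\Sigma_t=\beta^2\sum_jh_jh_j^\top$ if $n\le d$, and $\Sigma_t=\beta^2\sigma^2\mathbf I_d$ otherwise.
- **Batch-dependent:** $k=1$ and $\Sigma_t=\beta^2h_{i_t}h_{i_t}^\top$.

**Algorithm 1 (Shifted RVA).** Set $R=8\beta\sigma\sqrt k$, $\mu=100\alpha L$, $e_0=0$ and all $h_j=0$. For $t=0,\dots,T-1$:

1. Draw $\zeta_t\sim\mathcal N(0,\Sigma_t)$, and replace it by $0$ if $\|\zeta_t\|>R/2$.
2. Set $v_t=R\hat e_t+\zeta_t$, where $\hat e_t=e_t/\|e_t\|$ (a fixed unit vector if $e_t=0$).
3. Set $s_t=2\langle v_t,G_t\rangle_+\,v_t/\|v_t\|^2$ and $x_{t+1}=x_t-\alpha(G_t+s_t)$.
4. Set $e_t'=e_t-\alpha(h_{i_t}-\bar h+s_t)$ and $e_{t+1}=(1-\mu)e_t'$.
5. Replace $h_{i_t}$ by $G_t$.

Step 3 is exactly the RVA update. Only the distribution of $v_t$ has changed.

### 4.2 Main Results

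**Theorem 4.1 (Informal version of Theorem B.4).** *Let $n\le\sqrt\tau$. With a suitable step size, Algorithm 1 satisfies*

$$\mathrm{err}\le C\sigma^2k^{1/3}\tau^{-2/3}=C\Big(\frac{\sqrt k\,\sigma L\Delta}{T}\Big)^{2/3}$$

*on every instance in $\mathcal F_{\rm sm}$.*

The proof is in Appendix B.

## 5 Limits of the Framework

### 5.1 Smooth Batches

A small step size is slow on a long ramp. With a large one, noise spread over $m$ directions pushes the iterate away from the minimizer, and a vector chosen in advance can rectify only a $1/\sqrt m$ fraction of that noise.

**Theorem 5.1 (Informal version of Theorem C.3).** *Let $n\ge3$. In the worst case over $\mathcal F_{\rm sm}$:*

1. *Every method has $\mathrm{err}\ge c\sigma^2\tau^{-2/3}$.*
2. *Every predictable method has $\mathrm{err}\ge c\sigma^2\min\{\tau^{-1/2},m^{1/3}\tau^{-2/3}\}$.*
3. *SGD and RVA have $\mathrm{err}\ge c\sigma^2\tau^{-1/2}$.*

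For $n\le\sqrt\tau$, Parts 1 and 2 match Theorem 4.1 in every dimension. For $m\ge\sqrt\tau$, Part 2 matches SGD. The proof is in Appendix C.

### 5.2 The Original Assumptions

A method of the form (1) must keep moving, and under continuous noise it never returns to a point. If only $f$ is smooth, two batches suffice to show it fresh noise at every step.

**Theorem 5.2 (Informal version of Theorem D.4).** *Let $n\ge2$ and $L\Delta\le\sigma^2$. In a suitable dimension, every method has $\mathrm{err}\ge c\sigma^2\tau^{-1/2}$ on some instance in $\mathcal F$.*

If $L\Delta>\sigma^2$, using the smaller gap $\sigma^2/L$ still gives order $T^{-1/2}$. The proof is in Appendix D.

## 6 Discussion

### 6.1 Limitations

**Cost of the Method.** Algorithm 1 stores $n$ gradients and is slower than SAGA. Its role is to show that the lower bounds are attained.

**Scope of the Lower Bounds.** They concern updates of the form (1) with a fixed step size and no access to function values. Theorem 5.1 is proved for the error in Definition 3.3. Theorem D.4 also covers the best iterate in hindsight.

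### 6.2 Future Works

Two ranges remain open on $\mathcal F_{\rm sm}$, both with $n\gg\sqrt\tau$. One is batch-dependent terms. The other is predictable terms in dimension $d\ll\sqrt\tau$.

## 7 Conclusion

Under the assumptions of [DSY24], accelerating terms cannot improve the exponent of SGD. With smooth batches and $3\le n\lesssim\sqrt T$, the best rates are $m^{1/3}T^{-2/3}$ for predictable terms and $T^{-2/3}$ for arbitrary ones. A shifted version of RVA attains both.

# Appendix

**Roadmap.** Appendix A collects two facts. Appendix B analyzes Algorithm 1. Appendices C and D prove the lower bounds for $\mathcal F_{\rm sm}$ and $\mathcal F$.

## A Preliminary

We write $\mathbb E_t$ for expectation given everything before step $t$.

**Fact A.1.** *Every method satisfies $\|g_t-2G_t\|=\|G_t\|$ or $\|g_t\|=\|G_t\|$. In particular, $\|G_t\|\le\|g_t\|\le3\|G_t\|$.*

*Proof.* Let $P$ be the orthogonal projection onto $v_t$. Then $g_t$ is one of $2G_t+(2P-I)G_t$, $(I-2P)G_t$ and $G_t$. The matrix $2P-I$ is orthogonal. ∎

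**Fact A.2 ([CDHS20, Lemmas 2 and 3], [ACD+23, Lemma 2]).** *For every $K\ge1$ there is a smooth function $F(z)=F_1(z_1)+\sum_{j=2}^KF_j(z_{j-1},z_j)$ on $\mathbb R^K$ such that:*

- *$F_j(z_{j-1},z_j)=0$ whenever $j\ge2$ and $|z_{j-1}|\le1/2$.*
- *$F(0)-\inf F\le12K$, $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$.*
- *If $|z_K|<1$, then some $j$ has $|z_j|<1$ and $|\partial_jF(z)|>1$.*

## B Shifted Random Vector Accelerating

### B.1 Definitions

Assume $\alpha L\le c_0n^{-2/3}$, where $c_0\le1/200$ is a small absolute constant. With the table as it stands at the start of step $t$, define

$$Z_t=\|e_t\|^2,\qquad w_t^2=\mathbb E_t\|G_t\|^2,\qquad V_t=\mathbb E_t\|G_t-h_{i_t}\|^2.$$

With sums over $0\le t<T$, define

$$\mathcal G=\sum_t\mathbb E\|\nabla f(x_t)\|^2,\quad \mathcal Z=L^2\sum_t\mathbb EZ_t,\quad \mathcal V=\sum_t\mathbb EV_t,\quad \mathcal R=TL^2R^2.$$

Since $\|h_j\|\le\sigma$, both variants satisfy

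$$\Sigma_t\succeq\beta^2h_{i_t}h_{i_t}^\top,\qquad \operatorname{tr}\Sigma_t\le R^2/64. \tag{2}$$

### B.2 The Restoring Force

**Lemma B.1.** *We always have $\langle e_t,s_t\rangle\ge0$. If $Z_t\ge R^2$, then*

$$\mathbb E_t\langle e_t,s_t\rangle\ge75\alpha(w_t^2-V_t)-\tfrac R2\|\nabla f(x_t)\|.$$

*Proof.* Expanding $\|v_t-R\hat e_t\|^2\le R^2/4$ gives $\|v_t\|^2\le2R\langle v_t,\hat e_t\rangle$. Therefore

$$\langle e_t,s_t\rangle\ge\frac{\|e_t\|}{R}\langle v_t,G_t\rangle_+\ge0. \tag{3}$$

Now condition on $i_t$ as well, and let $\nu^2=G_t^\top\Sigma_tG_t$. By (2) and Markov's inequality, $\zeta_t$ is truncated with probability at most $1/16$. Cauchy–Schwarz then gives

$$\mathbb E|\langle\zeta_t,G_t\rangle|\ge\big(\sqrt{2/\pi}-\tfrac14\big)\nu\ge\nu/2.$$

Hence

$$\begin{aligned}
\mathbb E\langle v_t,G_t\rangle_+
&=\tfrac12\mathbb E|\langle v_t,G_t\rangle|+\tfrac R2\langle\hat e_t,G_t\rangle\\
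&\ge\tfrac\nu4+\tfrac R2\langle\hat e_t,G_t\rangle\\
&\ge\tfrac\beta8\big(\|G_t\|^2-\|G_t-h_{i_t}\|^2\big)+\tfrac R2\langle\hat e_t,G_t\rangle,
\end{aligned}$$

where the first step uses $\mathbb E\zeta_t=0$, the second uses $\mathbb E|a+X|\ge\mathbb E|X|$ for symmetric $X$, and the third uses $\nu\ge\beta\langle G_t,h_{i_t}\rangle$ from (2). Average over $i_t$ and apply (3). ∎

### B.3 The Uncancelled Noise Stays Small

The force in Lemma B.1 scales with the local noise level $w_t^2$. We therefore use a potential that adapts to this level.

**Lemma B.2.** *We have $\mathcal Z\le C\big(\mathcal R+\alpha L\mathcal V+\sqrt{\mathcal R\mathcal G}\big)$.*

*Proof.* Let

$$B_t=R^2+\frac{\alpha^2w_t^2}{\mu},\qquad \Psi_t=\frac{Z_t^2}{Z_t+B_t}.$$

Fix $t$ and omit it from the notation. Put $\varphi(z)=z^2/(z+B)$ and $\theta=Z/(Z+B)$. Then $\varphi'(Z)=\theta(2-\theta)\in[\theta,2\theta]$.

**Part 1: from $e$ to $e'$.** Let $\delta=e-e'$ and $D=\|e'\|^2-Z$. We have $\|\delta\|\le4\alpha\sigma\le R/8$, and

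$$I:=\mathbb E_t\|\delta\|^2\le2\alpha^2\,\mathbb E_t\|h_{i_t}\|^2+8\alpha^2w^2\le12\alpha^2(w^2+V).$$

Since $h_{i_t}-\bar h$ has mean zero, $\mathbb E_tD=-2\alpha\,\mathbb E_t\langle e,s\rangle+I$. The bound on $\|\delta\|$ also gives

$$D^2\le5\max\{Z,R^2\}\|\delta\|^2,\qquad Z+D+B\ge(Z+B)/2.$$

Writing $\varphi(z)=z-B+B^2/(z+B)$, we obtain

$$\varphi(Z+D)-\varphi(Z)=\varphi'(Z)D+\frac{B^2D^2}{(Z+B)^2(Z+D+B)}\le\varphi'(Z)D+\frac{2D^2}{Z+B}.$$

If $Z\ge R^2$, then by Lemma B.1 the expectation of the right side is at most

$$\theta\big(-2\alpha\,\mathbb E_t\langle e,s\rangle+12I\big)\le\theta\big(-6\alpha^2w^2+294\alpha^2V+\alpha R\|\nabla f(x)\|\big).$$

If $Z<R^2$, it is at most $12IR^2/B\le144(\mu R^2+\alpha^2V)$. In this case we also have $\theta\alpha^2w^2\le\mu R^2$.

So in both cases

$$\mathbb E_t\varphi(\|e'\|^2)\le\varphi(Z)-\theta\alpha^2w^2+A,\qquad A:=C(\mu R^2+\alpha^2V)+\alpha R\|\nabla f(x)\|.$$

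**Part 2: from $e'$ to $e_{t+1}$.** The function $\varphi$ is convex and nonnegative with $\varphi(0)=0$, so $\varphi(Z_{t+1})\le(1-\mu)\varphi(\|e'\|^2)$. Thus

$$\begin{aligned}
\mathbb E_t\varphi(Z_{t+1})&\le\varphi(Z)-\mu\theta Z-\tfrac12\theta\mu(B-R^2)+A\\
&\le\varphi(Z)-\tfrac\mu2Z+\tfrac\mu2R^2+A,
\end{aligned}$$

where the first step uses $\varphi(Z)=\theta Z$ and $\mu\le1/2$, and the second uses $\theta(Z+B)=Z$.

**Part 3: from $B_t$ to $B_{t+1}$.** Smoothness of the batches and Fact A.1 give $|w_{t+1}-w|\le3\alpha L\|G\|$. Hence

$$B_{t+1}\ge(1-\eta)B,\qquad \eta:=\frac{6\alpha^2L\|G\|}{\sqrt{\mu B}}.$$

From $B\ge R^2$ we get $\eta\le1/2$. From $\mu B\ge\alpha^2w^2$ we get $\mathbb E_t\eta\le6\alpha L$. Since $Z_{t+1}\le2(Z+R^2)$,

$$\mathbb E_t\Psi_{t+1}\le\mathbb E_t\big[\varphi(Z_{t+1})+2\eta Z_{t+1}\big]\le\mathbb E_t\varphi(Z_{t+1})+0.24\,\mu(Z+R^2).$$

Combining the parts gives $\mathbb E_t\Psi_{t+1}\le\Psi_t-\frac\mu4Z_t+\mu R^2+A$. Sum over $t$, use $\Psi_0=0\le\Psi_T$, and multiply by $4L^2/\mu$. The claim follows because $LR\sum_t\mathbb E\|\nabla f(x_t)\|\le\sqrt{\mathcal R\mathcal G}$. ∎

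### B.4 The Virtual Iterate

**Lemma B.3.** *With $C$ independent of $c_0$, we have:*

- ***Part 1.*** $\mathcal G\le C(\Delta/\alpha+\mathcal Z+\mathcal R+\alpha L\mathcal V)$.
- ***Part 2.*** $\alpha L\mathcal V\le C\alpha Ln\sigma^2+Cc_0(\mathcal G+\mathcal Z+\mathcal R)$.

*Proof.* Let $y_t=x_t-e_t$. The term $s_t$ cancels in its increment:

$$q_t:=y_{t+1}-y_t=-\alpha(G_t-h_{i_t}+\bar h)+\mu e_t'.$$

The bracket has conditional mean $\nabla f(x_t)$ and variance at most $V_t$. Put $P_t=L^2(Z_t+R^2)$. Then $\mu\|e_t'\|\le C\alpha\sqrt{P_t}$, so

$$\|\mathbb E_tq_t+\alpha\nabla f(x_t)\|\le C\alpha\sqrt{P_t},\qquad \mathbb E_t\|q_t\|^2\le2\alpha^2\big(\|\nabla f(x_t)\|^2+V_t+CP_t\big). \tag{4}$$

**Proof of Part 1.** We have

$$\begin{aligned}
\mathbb E_tf(y_{t+1})-f(y_t)&\le\langle\nabla f(y_t),\mathbb E_tq_t\rangle+\tfrac L2\mathbb E_t\|q_t\|^2\\
&\le-\tfrac\alpha2\|\nabla f(x_t)\|^2+C\alpha P_t+\alpha^2LV_t,
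\end{aligned}$$

where the first step is smoothness, and the second uses (4), $\|\nabla f(y_t)-\nabla f(x_t)\|\le\sqrt{P_t}$ and Young's inequality. Sum over $t$ and use $y_0=x_0$.

**Proof of Part 2.** Let $a_j$ be the point where batch $j$ was last evaluated before step $t$, or $x_0$ if it has not been drawn. Put $U_t=\frac1n\sum_j\|y_t-a_j\|^2$. The expected fraction of unseen batches is $(1-1/n)^t$, so

$$\mathcal V\le2L^2\sum_t\mathbb EU_t+2\mathcal Z+n\sigma^2. \tag{5}$$

With $\bar a$ the average of the $a_j$,

$$U_{t+1}=U_t+2\langle q_t,y_t-\bar a\rangle+\|q_t\|^2-\tfrac1n\|y_{t+1}-a_{i_t}\|^2+\tfrac1n\|y_{t+1}-x_t\|^2.$$

We use three bounds:

- $\|y_t-\bar a\|^2\le U_t$.
- $\|y_{t+1}-a_{i_t}\|^2\ge\frac12\|y_t-a_{i_t}\|^2-\|q_t\|^2$.
- $\|y_{t+1}-x_t\|^2\le2Z_t+2\|q_t\|^2$.

Together with Young's inequality they give

$$\mathbb E_tU_{t+1}\le\Big(1-\frac1{4n}\Big)U_t+4n\|\mathbb E_tq_t\|^2+4\,\mathbb E_t\|q_t\|^2+\frac{2Z_t}n.$$

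Sum from $U_0=0$, and insert (4) and (5):

$$\mathcal V\le n\sigma^2+C\mathcal Z+Cn^2\alpha^2L^2(\mathcal G+\mathcal Z+\mathcal R)+Cn\alpha^2L^2\mathcal V.$$

Since $n\alpha^2L^2\le c_0^2$, the last term can be absorbed on the left. Multiply by $\alpha L$, and use $\alpha L\le c_0$ and $n^2\alpha^3L^3\le c_0^3$. ∎

### B.5 Main Results

**Theorem B.4 (Formal version of Theorem 4.1).** *There is an absolute $c_0>0$ such that, for $\alpha L\le c_0n^{-2/3}$, Algorithm 1 satisfies on $\mathcal F_{\rm sm}$*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le C\Big(\frac\Delta{\alpha T}+k\alpha^2L^2\sigma^2+\frac{\alpha Ln\sigma^2}T\Big).$$

*If $n\le\sqrt\tau$, the choice $\alpha L=c_0(k\tau)^{-1/3}$ gives $\mathrm{err}\le C\sigma^2k^{1/3}\tau^{-2/3}$.*

*Proof.* Lemma B.2 and Part 1 of Lemma B.3 give

$$\mathcal G+\mathcal Z\le C\big(\Delta/\alpha+\mathcal R+\alpha L\mathcal V+\sqrt{\mathcal R\mathcal G}\big).$$

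Insert Part 2 and apply Young's inequality to the square root. For small $c_0$, the terms in $\mathcal G$ and $\mathcal Z$ on the right are absorbed. This proves the first claim.

If $n\le\sqrt\tau$, the stated step size is allowed. The first two terms are then $O(\sigma^2k^{1/3}\tau^{-2/3})$. The third is at most $\sigma^2\tau^{1/6}/T\le\sigma^2\tau^{-2/3}$. Finally, $\mathrm{err}$ is at most twice the average on the left. ∎

## C Lower Bounds for Smooth Batches

Fix a method and write $a=\alpha L$.

### C.1 Small Step Sizes

**Lemma C.1.** *Some instance in $\mathcal F_{\rm sm}$ has $\mathrm{err}=\gamma^2$, where $\gamma^2:=\min\{\sigma^2,L\Delta,\sigma^2/(6a\tau)\}$.*

*Proof.* Let $x_0=0$, and let all $f_i=f$ depend on the first coordinate only. The derivative is $-\gamma$ up to the point $3\alpha\gamma T$. It then rises with slope $L$ until it reaches $0$, where it stays.

The gap is $3\alpha\gamma^2T+\gamma^2/(2L)\le\Delta$. By Fact A.1 each step has length at most $3\alpha\gamma$, so all iterates stay on the linear part. ∎

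### C.2 Large Step Sizes

Call a predictable method *symmetric* if it is SGD, or if it uses Reject Accelerating and $v_t$ and $-v_t$ have the same conditional law. RVA is symmetric.

**Lemma C.2.** *There is an instance in $\mathcal F_{\rm sm}$ on which:*

- ***Part 1.*** $\mathrm{err}\ge c\sigma^2\min\{1,a^2\}$.
- ***Part 2.*** *If the method is predictable, $\mathrm{err}\ge c\min\{L\Delta,\sigma^2,a\sigma^2,ma^2\sigma^2\}$.*
- ***Part 3.*** *If the method is symmetric, $\mathrm{err}\ge c\min\{L\Delta,\sigma^2,a\sigma^2\}$.*

*Proof.* Let $L'=\min\{L,1/(640\alpha)\}$ and $b=\sigma/(4L')$. Let $f$ be the Huber function with

$$\nabla f(x)=L'x\min\{1,b/\|x\|\}.$$

Choose the origin so that $\|x_0\|=\min\{b,\sqrt{2\Delta/L'}\}$.

Set $f_i(x)=f(x)+\langle\xi_i,x\rangle$. Among the $\xi_i$ there are $\lfloor n/3\rfloor$ opposite pairs of length $\sigma/2$, assigned cyclically to the coordinate axes. The remaining $\xi_i$ are zero. This instance lies in $\mathcal F_{\rm sm}$ and has three properties:

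- At least $1/3$ of the batches have $\xi_i=0$.
- At least $2/5$ have $\xi_i\ne0$, and for them $\|\nabla f_i\|\ge\sigma/4$ everywhere.
- $\frac1n\sum_i\xi_i\xi_i^\top\preceq\frac{\sigma^2}{2n}\big(1+\frac n{3d}\big)\mathbf I\preceq\frac{\sigma^2}m\mathbf I$.

**Proof of Part 1.** We apply Fact A.1. If $\|x_t\|\ge\alpha\sigma/6$, a batch with $\xi_i=0$ gives $\|x_{t+1}\|\ge\|x_t\|/2$. Otherwise, a batch with $\xi_i\ne0$ gives $\|x_{t+1}\|\ge\alpha\sigma/4-\alpha\sigma/6$.

In either case $\|x_{t+1}\|\ge\alpha\sigma/12$ with probability at least $1/3$. Since $\alpha\sigma/12\le b$, we get $\mathrm{err}\ge(\alpha L'\sigma)^2/432$.

**Proof of Part 2.** By Part 1 we may assume $a\le1/640$ and $m\ge640$. Then $L'=L$. Let $\psi_t=\min\{\|x_t\|,b\}^2$, so that $\|\nabla f(x_t)\|^2=L^2\psi_t$.

Since $v_t$ is chosen before $i_t$,

$$\|\mathbb E_tg_t\|\le\|\nabla f(x_t)\|+2\,\mathbb E_t\frac{|\langle v_t,G_t\rangle|}{\|v_t\|}\le3L\|x_t\|+\frac{2\sigma}{\sqrt m}. \tag{6}$$

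Every step has length at most $3\alpha\sigma=12ab\le b/2$. If $\|x_t\|\le b/2$, then

$$\begin{aligned}
\mathbb E_t\psi_{t+1}&=\psi_t-2\alpha\langle x_t,\mathbb E_tg_t\rangle+\alpha^2\,\mathbb E_t\|g_t\|^2\\
&\ge(1-6a)\psi_t-4\alpha\sigma\sqrt{\psi_t/m}+\alpha^2\sigma^2/40\\
&\ge(1-6a-320/m)\psi_t+\alpha^2\sigma^2/80,
\end{aligned}$$

where the second step uses (6) and $\|g_t\|\ge\|G_t\|$, and the third uses Young's inequality.

If $\|x_t\|>b/2$, then

$$\psi_{t+1}\ge\psi_t-24ab^2\ge(1-96a)\psi_t\ge(1-97a)\psi_t+\alpha^2\sigma^2/80.$$

Put $\lambda=320(a+1/m)\le1$. In both cases $\mathbb E_t\psi_{t+1}\ge(1-\lambda)\psi_t+\alpha^2\sigma^2/80$. By induction,

$$\mathbb E\psi_t\ge\min\{\psi_0,\ \alpha^2\sigma^2/(80\lambda)\}.$$

Multiplying by $L^2$ proves the claim.

**Proof of Part 3.** Averaging the accelerating term over $\pm v_t$ gives $\langle v_t,G_t\rangle v_t/\|v_t\|^2$, which is linear in $G_t$. Hence $\|\mathbb E_tg_t\|\le2\|\nabla f(x_t)\|$, and this also holds for SGD. The proof of Part 2 now applies with $1/m$ replaced by $0$ and no condition on $m$. ∎

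### C.3 Main Results

**Theorem C.3 (Formal version of Theorem 5.1).** *Let $n\ge3$ and $d\ge1$. For every method there is an instance in $\mathcal F_{\rm sm}$, with convex batches, on which $\mathrm{err}\ge c\sigma^2\rho$. Here:*

- *$\rho=\tau^{-2/3}$ in general.*
- *$\rho=\min\{\tau^{-1/2},m^{1/3}\tau^{-2/3}\}$ for predictable methods.*
- *$\rho=\tau^{-1/2}$ for symmetric methods.*

*Proof.* In all cases $\sigma^2\rho\le\min\{\sigma^2,L\Delta\}$. If $a\le1/(\rho\tau)$, apply Lemma C.1.

Otherwise $a$ exceeds $\tau^{-1/3}$, $\max\{\tau^{-1/2},(m\tau)^{-1/3}\}$ or $\tau^{-1/2}$, respectively. Apply the corresponding part of Lemma C.2. ∎

## D Lower Bound under the Original Assumptions

### D.1 The Objective

Let $d=KN$ and $x_0=0$, and split $x$ into blocks $x^{(1)},\dots,x^{(K)}\in\mathbb R^N$. Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm N^{-1/2}\}^N$. With $F$ from Fact A.2, define

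$$r_j=\sqrt{1+\|x^{(j)}\|^2},\qquad z_j(x)=\frac{2\langle u_j,x^{(j)}\rangle}{r_j},\qquad H(x)=F(z(x))+\sum_{j=1}^Kr_j.$$

**Lemma D.1.** *The gradient of $H$ is $\ell$-Lipschitz for an absolute constant $\ell$. Also $H(0)-\inf H\le12K$ and $\|\nabla H\|\le47\sqrt K$. If $|z_K(x)|<1$, then $\|\nabla H(x)\|\ge1/4$.*

*Proof.* The functions $z_j$ and $r_j$ depend on block $j$ only. Their gradients have norms at most $2$ and $1$, and their Hessians are bounded by an absolute constant. The first three claims follow from Fact A.2 and the chain rule.

For the last claim, take $j$ with $|z_j|<1$ and $|\partial_jF|>1$, and let $\hat x=x^{(j)}/r_j$. Then $\langle u_j,\hat x\rangle=z_j/2$, and block $j$ of $\nabla H$ equals

$$\gamma u_j+(1-\gamma z_j/2)\hat x,\qquad \gamma:=2\partial_jF/r_j.$$

If $r_j\le2$, its inner product with $u_j$ is $\gamma(1-z_j^2/4)+z_j/2$, which has absolute value at least $1/4$.

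If $r_j>2$, then $\|\hat x\|^2>3/4$, so the Gram matrix of $u_j,\hat x$ has least eigenvalue at least $1/4$. The squares of the two coefficients sum to at least $1/(1+z_j^2/4)\ge4/5$. So the block has squared norm at least $1/5$. ∎

### D.2 Fresh Gaussian Noise

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ on $[-\frac14,\frac14]$ and to $1$ outside $(-\frac12,\frac12)$. Put $p(x)=\max_j\,j\,\chi(z_j(x))$.

For $S>0$, let $\Gamma(x)$ be the covariance equal to $2^{-|j-p(x)|}\frac{S^2}N\mathbf I_N$ on block $j$. Its trace is at most $3S^2$. Fix numbers $\kappa_1,\dots,\kappa_n$ with sum zero and $1\le|\kappa_i|\le2$.

In the *ideal run*, the method receives

$$G_t=\nabla H(x_t)+\kappa_{i_t}\xi_t,$$

where $\xi_t\sim\mathcal N(0,\Gamma(x_t))$ is drawn afresh at each step.

**Lemma D.2.** *Let $M=\lfloor10^{-7}S^2\rfloor$ and suppose $KM\ge T$. As $N\to\infty$, the probability that $|z_K(x_t)|\le1/4$ for all $t\le T$ in the ideal run tends to $1$, uniformly over methods.*

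*Proof.* Let $t_0=0$. Let $t_j$ be the first time at which $|z_l(x_t)|>1/4$ for some $l\ge j$. If $t_K\le T$, then one of the events

$$A_j=\big\{t_j\le\min\{T,\ t_{j-1}+M\}\big\}$$

occurs. Fix $j$. The *reference oracle* is the ideal one with $u_j,\dots,u_K$ replaced by zero.

Before time $t_j$, the two oracles have the same covariance. Their means differ only in blocks $j-1$ and $j$, by vectors of norms at most $92$ and $46$. For $j\ge2$, the means agree unless $|z_{j-1}(x_t)|>1/2$.

So whenever the means differ, $t\ge t_{j-1}$ and $p(x_t)=j-1$. Their squared Mahalanobis distance then satisfies

$$\delta_t^2\le2(92^2+46^2)N/S^2=21160\,N/S^2.$$

Let $Q$ be the joint law of $u$ and the run with the reference oracle. Let $P$ be the law when the ideal oracle is used before time $\min\{t_j,t_{j-1}+M\}$ and the reference oracle afterwards, where we set $\delta_t=0$. The event $A_j$ has the same probability under $P$ as in the ideal run.

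Let $\Lambda_t$ be the likelihood ratio of $P$ to $Q$ after $t$ answers. For Gaussian shifts, $\Lambda_t^2\exp(-\sum_{t'<t}\delta_{t'}^2)$ is a $Q$-martingale. At most $M$ of the $\delta_t$ are nonzero, so $\mathbb E_Q\Lambda_T^2\le e^{N/400}$.

Under $Q$ the iterates are independent of $u_j,\dots,u_K$. Hoeffding's inequality and a union bound give $Q(A_j)\le2K(T+1)e^{-N/128}$. By Cauchy–Schwarz,

$$P(A_j)^2\le2K(T+1)\,e^{N/400-N/128}\to0.$$

A union bound over $j$ completes the proof. ∎

### D.3 Two Batches Imitate Fresh Noise

**Lemma D.3.** *For all sufficiently large $N$, and every method, there is a random smooth function $\phi$ with $\|\nabla\phi\|\le3S$ and the following property. The run on the batches $H+\kappa_i\phi$ can be coupled to agree with the ideal run, for the same $u$, up to time $T$ with probability at least $3/4$.*

*Proof.* **Part 1: the ideal iterates are distinct.** Suppose $x_{t+1}=x_{t'}$ for some $t'\le t$, and put $g=(x_t-x_{t'})/\alpha$. By Fact A.1, either $\|g-2G_t\|=\|G_t\|$ or $\|G_t\|=\|g\|$.

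Given the past, each equation confines $G_t$ to a Lebesgue-null set. Since $G_t$ has a density, the ideal iterates are almost surely distinct.

**Part 2: construction.** We prescribe gradients by fast oscillations, a standard device from convex integration. For small $\eta>0$, tile $\mathbb R^d$ by cubes of side $\eta$ with a uniformly random shift. The *core* of a cube consists of its points at distance more than $\eta^2$ from its boundary.

Fix a smooth $1$-periodic function $W$ with $|W|\le1$ and $|W'|\le1$, such that $|W'|=1$ on all but an $\eta$ fraction of the period. For each cube $J$ with center $c_J$, take:

- a smooth cutoff $0\le\omega_J\le1$, supported inside $J$ and equal to $1$ on the core, with $\|\nabla\omega_J\|\le C_d/\eta^2$;
- an independent vector $\xi_J\sim\mathcal N(0,\Gamma(c_J))$, replaced by $0$ if its norm exceeds $2S$;
- an independent uniform phase $\vartheta_J\in[0,1]$.

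Define

$$\phi(x)=\eta^3\sum_J\omega_J(x)\,W\big(\eta^{-3}\langle\xi_J,x\rangle+\vartheta_J\big).$$

Then $\|\nabla\phi\|\le2S+C_d\eta\le3S$ for small $\eta$.

**Part 3: coupling.** Condition on $u$ and the shift. Suppose $x_t$ lies in the core of a cube $J$ not visited before. Then $(\xi_J,\vartheta_J)$ is independent of the history, and $\nabla\phi(x_t)=W'(\vartheta)\xi_J$ with $\vartheta$ uniform and independent of $\xi_J$.

Since $\xi_J$ is symmetric, the total variation distance between the law of $\nabla\phi(x_t)$ and $\mathcal N(0,\Gamma(x_t))$ is at most

$$\eta+C/N+o(1)\qquad(\eta\to0).$$

The second term bounds the truncation probability, by Chebyshev's inequality. The third accounts for replacing $\Gamma(c_J)$ by $\Gamma(x_t)$, and is uniform because $p$ is Lipschitz.

We couple the two runs step by step. Apart from these errors, the coupling fails only if an ideal iterate misses the cores or two ideal iterates share a cube. The ideal run is independent of the shift, so the first event has probability at most $2d(T+1)\eta$. By Part 1, the probability of the second tends to $0$ with $\eta$.

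Take $N$ with $CT/N\le1/8$, and then take $\eta$ small enough. ∎

### D.4 Main Results

**Theorem D.4 (Formal version of Theorem 5.2).** *Let $n\ge2$ and $L\Delta\le\sigma^2$. There is a dimension $d$ such that, for every method, some instance in $\mathcal F$ satisfies*

$$\Pr\Big[\min_{0\le t\le T}\|\nabla f(x_t)\|^2\ge c\,\sigma\sqrt{L\Delta/T}\Big]\ge\frac12.$$

*Proof.* For small absolute constants $c_1,c_2$, set

$$\epsilon^2=c_2\,\sigma\sqrt{L\Delta/T},\qquad K=\lfloor c_1L\Delta/\epsilon^2\rfloor,\qquad S=\sigma/(12\epsilon),$$

and define

$$f_i(x)=\frac{\ell\epsilon^2}L\,(H+\kappa_i\phi)\Big(\frac{Lx}{\ell\epsilon}\Big).$$

The function $\phi$ cancels in the average, so $f$ is $L$-smooth. For small $c_1$, Lemma D.1 bounds the gap by $12K\ell\epsilon^2/L\le\Delta$, and

$$\|\nabla f_i\|\le47\epsilon\sqrt K+6S\epsilon\le\sigma.$$

So the instance lies in $\mathcal F$.

For $c_2$ small relative to $c_1$, we have $KM\ge cc_1L\Delta\sigma^2/\epsilon^4\ge T$. Rescaling preserves the form (1), so Lemmas D.2 and D.3 apply with an $N$ that does not depend on the method.

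With probability at least $1/2$, all rescaled iterates therefore have $|z_K|\le1/4$. On this event Lemma D.1 gives $\|\nabla f(x_t)\|\ge\epsilon/4$ for all $t\le T$. This probability is an average over $(u,\phi)$, so some fixed choice attains it. ∎

## References

- **[ACD+23]** Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- **[CDHS20]** Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- **[CY26]** D. Chang, G. Yuan. MGUP: A momentum-gradient alignment update policy for stochastic optimization. arXiv:2606.17526.
- **[DBL14]** A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
- **[DS20]** Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
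- **[DSY24]** Y. Deng, Z. Song, C. Yang. Enhancing stochastic gradient descent: A unified framework and novel acceleration methods for faster convergence. arXiv:2402.01515.
- **[GL13]** S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- **[LCLL24]** K. Liang, L. Chen, B. Liu, Q. Liu. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085.
- **[LGD22]** Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- **[MKR20]** K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
- **[RSPS16]** S. Reddi, S. Sra, B. Póczos, A. Smola. Fast incremental method for smooth nonconvex optimization. *IEEE CDC*, 2016.
- **[SCJ18]** S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
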